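\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\var}{\operatorname{Var}}

\title{Constant Stepsize Q-learning without Bias:\\ Cached Targets, Spanning Trees and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

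\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation with a constant stepsize $\alpha$ and Markovian data typically settles around the wrong point. For Q-learning the asymptotic bias has order $\alpha$, or $\sqrt{\alpha}$ when optimal actions tie, and Richardson--Romberg extrapolation only raises this order. We show that two small changes to the algorithm remove the bias altogether. First, each update bootstraps from the value that the next state had at its previous visit. This change alone makes temporal-difference policy evaluation exactly unbiased for every $\alpha\in(0,1]$, and makes the bias of Q-learning exponentially small in $1/\alpha$ when the optimal policy is unique. Second, the maximum over actions is replaced by the increment used in dynamic policy programming. The averaged iterate then converges to the optimal Q-function at rate $n^{-1/2}$ for every fixed $\alpha\in(0,1]$, every finite discounted MDP and every irreducible behavior chain. With a stepsize that depends only on the discount factor $\gamma$, the leading term of the sample complexity has the minimax order $(1-\gamma)^{-3}\epsilon^{-2}$, both for the estimate and for its greedy policy. The main tool is a filtration, built from the first-entrance spanning tree of the trajectory, in which the Markovian noise is an exact martingale.
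\end{abstract}

\section{Introduction}

Stochastic approximation (SA) solves a fixed point equation from a stream of noisy observations. It underlies the basic algorithms of reinforcement learning, among them temporal-difference (TD) learning and Q-learning \cite{watkins}. A constant stepsize $\alpha$ makes such a recursion easy to run and lets it forget its initialization geometrically fast. The usual price is an asymptotic bias. With Markovian data the bias is present even for linear recursions, and averaging the iterates does not remove it \cite{huo,lauand}.

For asynchronous Q-learning with a unique optimal policy, Zhang and Xie \cite{zx24} proved that the bias equals $\alpha B+\widetilde{\mathcal O}(\alpha^2)$, and they cancelled the first term by Richardson--Romberg (RR) extrapolation. When optimal actions tie, the bias can have order $\sqrt\alpha$, and a different extrapolation cancels its leading term \cite{zhcx,zx26}. These results require $\alpha$ to be small in terms of unknown features of the problem. At a fixed $\alpha$ they leave an error that no amount of data removes.

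We ask whether this error is necessary. Can a recursion with the memory and per-step cost of Q-learning, run on one trajectory with an arbitrary fixed stepsize, recover the optimal Q-function $q^*$ exactly? We prove that it can.

The starting point is an exact decomposition. Consider standard Q-learning in steady state, and put $V_k(s)=\max_aq_k(s,a)$ and $m(s,a)=\E[q_k(s,a)\mid s_k=s]$. Since the mean update vanishes,
\begin{multline}\label{eq:decomp}
m(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\Big\{\max_{a'}m(s',a')
+\underbrace{\E[V_k(s')\mid s_k=s]-\E[V_k(s')\mid s_k=s']}_{\text{Markovian error}}\\
+\underbrace{\E[V_k(s')\mid s_k=s']-\max_{a'}m(s',a')}_{\text{maximization error}}\Big\}.
\end{multline}
Without the two marked terms this is the Bellman equation. We remove each of them exactly. Below, $H=1/(1-\gamma)$.

\begin{itemize}[leftmargin=*]
\item \emph{The Markovian error.} We record the value of a state when the trajectory arrives there, before that state is updated, and use the record as the target at the next transition into the state. With this \emph{cached target}, TD learning has zero bias for every $\alpha\in(0,1]$. For Q-learning with action gap $2\Delta$, the bias is at most $3H^2|\mA|\exp(-\Delta^2/(16\alpha H^2))$. Geometric convergence is retained (Theorems~\ref{thm:conv} and~\ref{thm:bias}).

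\item \emph{The maximization error.} We cache the increase of the largest running sum of the Q-values instead of the largest Q-value. The averaged iterate then converges to $q^*$ almost surely and at rate $n^{-1/2}$, for every $\alpha\in(0,1]$ and with no assumption on gaps or ties (Theorem~\ref{thm:main}). This is our main result.

\item \emph{Consequences.} The single stepsize $\alpha=H^{-3}$ gives an $\epsilon$-accurate Q-function and an $\epsilon$-optimal policy from $\widetilde{\mathcal O}(H^3/(\mumin\epsilon^2))$ transitions, plus terms of order $1/\epsilon$ (Corollary~\ref{cor:minimax}). Here $\mumin$ is the smallest stationary probability of a state-action pair. If the optimal policy is unique, a central limit theorem centered at $q^*$ holds at every fixed stepsize (Theorem~\ref{thm:clt}).
\end{itemize}

The proofs do not compare the chain with independent samples over a mixing time. They use two exact properties. In steady state, each cached entry is independent of the present and future of the trajectory. In addition, each cached value is read exactly once. If we reveal in advance which state-action pairs will read all the \emph{other} entries, then the reader of the newest entry is a fresh sample from the reversed chain. The second property comes from the Markov chain tree theorem, and it turns the Markovian noise into a martingale.

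\subsection{Related Work}

\paragraph{Q-learning.}
The sample complexity of the last iterate of standard Q-learning has order $H^4/(\mumin\epsilon^2)$ \cite{li24}, with an additive transient governed by hitting times \cite{peng}. The minimax order is $H^3/\epsilon^2$ samples per state-action pair \cite{azar13}. Variance-reduced Q-learning attains this order on one trajectory \cite{li22}, using epochs and a stepsize chosen from the mixing time, $\mumin$ and $\epsilon$. Its lower-order term is smaller than ours. Our recursion has no epochs and uses none of these quantities.

The increment of a maximum of running sums is not our idea. It is the mechanism of dynamic policy programming and speedy Q-learning \cite{dpp,speedy}. Kozuno et al.\ \cite{kozuno} proved that a scheme of this type, fed with minibatches from a generative model, is nearly minimax optimal for small $\epsilon$. On a Markovian trajectory with a constant stepsize the increment alone is not enough, since for one action it reduces to ordinary TD learning (Section~\ref{sec:example}). Just-in-time Q-learning \cite{vanseijen} also changes the timing of the updates, but it does so to make the target more recent, whereas we make it older.

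\paragraph{Stochastic approximation.}
Bias expansions and RR extrapolation for Markovian data are developed in \cite{huo,zx24,zx26}. Other ways to weaken the dependence between iterate and data are to discard most samples \cite{nagaraj,samsonov} or to replay long buffers in reverse \cite{agarwal}. The cache uses every sample in order and stores one number per state. We are not aware of an earlier proof that such a delay gives exact unbiasedness.

Our steady-state identities follow the basic adjoint relationship approach of \cite{huo,zx24}. Peng \cite{peng} uses reversed excursions to bound the initialization error of standard Q-learning. The law of the first-entrance tree is classical \cite{aldous,at,broder}; see \cite[Theorem 3.4]{hlt} for nonreversible chains. The cycle argument by which we verify it is familiar from rotor-router walks \cite{rotor}. Our contribution here is to use the tree as a filtration for SA.

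\section{Preliminaries}

Let $(\mS,\mA,P,r,\gamma)$ be a finite Markov decision process (MDP) with rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Put $\mX=\mS\times\mA$, $d=|\mX|$ and $H=1/(1-\gamma)$. For $f\in\R^{\mS}$ write $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$. A policy $\pi$ has value functions $q^\pi$ and $V^\pi$. The optimal ones satisfy $q^*=r+\gamma PV^*$ and $V^*(s)=\max_aq^*(s,a)$. We fix a deterministic optimal policy $\pi^*$ and define the gaps $g(s,a)=V^*(s)-q^*(s,a)$.

\textbf{Behavior policy.} The data are one trajectory $x_k=(s_k,a_k)$ generated by a fixed policy $\tpi$.

\begin{assumption}\label{as:chain}
The chain $\{x_k\}$ is irreducible on $\mX$ and starts from its stationary distribution $\mu$.
\end{assumption}

The chain may be periodic. The stationary start is a convenience, since conditioning on $x_0$ multiplies the probability of any bad event by at most $1/\mumin$, where $\mumin=\min_x\mu(x)$. We write $\mu(s)=\sum_a\mu(s,a)$, so that $\mu(s,a)=\mu(s)\tpi(a\mid s)$. The numbers of visits to $x$ and to $s$ at times $0,\dots,n-1$ are $N_n(x)$ and $N_n(s)$.

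\begin{definition}
A time interval of length $n$ is \emph{balanced} if every $x\in\mX$ is visited between $\frac12n\mu(x)$ and $\frac32n\mu(x)$ times in it. For $\delta\in(0,1)$, let $\tau_\delta$ be the least integer $t\ge1$ such that, for all $n\geq t$ and from every initial state, $[0,n)$ is balanced with probability at least $1-\delta$.
\end{definition}

By the Poisson equation, $N_n(x)-n\mu(x)$ is a martingale with bounded increments plus a bounded term. Azuma's inequality therefore gives $\tau_\delta=\mathcal O(\log(2/\delta))$ for each fixed chain. For an aperiodic chain, $\tau_\delta\lesssim t_{\rm mix}\mumin^{-1}\log(4d/\delta)$ \cite{li22}.

\textbf{Q-learning with cached targets.} Fix $\alpha\in(0,1]$. The algorithm keeps a table $q_k\in\R^{\mX}$ and a cache $v_k\in\R^{\mS}$, with deterministic initial entries in $[0,H]$. At step $k$ it computes a value $y_k$ for the current state and sets, in this order,
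\begin{equation}\label{eq:alg}
\begin{aligned}
v_{k+1}(s_k)&=y_k,\\
q_{k+1}(x_k)&=(1-\alpha)q_k(x_k)+\alpha\big(r(x_k)+\gamma\,v_{k+1}(s_{k+1})\big).
\end{aligned}
\end{equation}
All other entries are unchanged. The output averages each row of the table over the visits to its state:
\begin{equation*}
S_n(s,a)=\sum_{k=0}^{n-1}\ind{s_k=s}\,q_k(s,a),\qquad \bar q_n(s,a)=\frac{S_n(s,a)}{\max\{N_n(s),1\}}.
\end{equation*}
We study three rules for $y_k$:
\begin{align*}
&\text{evaluation rule for a policy $\pi$:}&y_k&=\textstyle\sum_a\pi(a\mid s_k)\,q_k(s_k,a),\\
&\text{max rule:}&y_k&=\max\nolimits_aq_k(s_k,a),\\
&\text{increment rule:}&y_k&=\max\nolimits_aS_{k+1}(s_k,a)-\max\nolimits_aS_k(s_k,a).
\end{align*}
Each rule uses $\mathcal O(d)$ memory and $\mathcal O(|\mA|)$ operations per step. Each satisfies
\begin{equation}\label{eq:between}
\min_aq_k(s_k,a)\le y_k\le\max_aq_k(s_k,a),
\end{equation}
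so all entries of $q_k$ and $v_k$ stay in $[0,H]$. Standard Q-learning has $\max_aq_k(s_{k+1},a)$ in place of $v_{k+1}(s_{k+1})$. The max rule differs from it only by ignoring the update made at the latest visit to $s_{k+1}$.

The next condition is the one used in \cite{zx24}. Our main theorem does not need it.

\begin{assumption}\label{as:gap}
There is $\Delta>0$ such that $g(s,a)\ge2\Delta$ whenever $a\ne\pi^*(s)$.
\end{assumption}

\textbf{Additional notation.} The norm $\|\cdot\|$ is the sup norm. Inequalities, products and squares of vectors are entrywise. We extend the trajectory to a stationary sequence indexed by $\mathbb Z$, and let $\mF_k$ be generated by $s_k$ and $\{x_j\}_{j<k}$. Thus $q_k$, $y_k$ and $v_{k+1}$ are $\mF_k$-measurable. The reversed kernel is
\[
\hat P(s,x)=\mu(x)P(s\mid x)/\mu(s),\qquad\text{so that}\qquad\Pp(x_{k-1}=x\mid x_k,x_{k+1},\dots)=\hat P(s_k,x).
\]
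Put $\xi(x,s')=r(x)+\gamma V^*(s')-q^*(x)$. Under $P(\cdot\mid x)$ it has mean zero, and we call its variance $\sigma^2(x)$. Since $\sigma^2=\gamma^2P(V^{*2})-(q^*-r)^2$,
\begin{equation}\label{eq:tv}
\sigma^2\le\gamma P(V^{*2})-q^{*2}+2H.
\end{equation}
This is a form of the total variance bound of \cite{azar13}; see also \cite{peng}.

\section{Main Results}

Sections~\ref{sec:conv} and~\ref{sec:bias} treat the evaluation and max rules, which have a stationary distribution. Section~\ref{sec:main} shows that the increment rule has no asymptotic bias in any MDP. Section~\ref{sec:clt} gives its limit distribution. Assumption~\ref{as:chain} is in force throughout.

\subsection{Stationary Distribution and Convergence Rate}\label{sec:conv}

\begin{thm}\label{thm:conv}
Consider the evaluation rule or the max rule, with any $\alpha\in(0,1]$.
\begin{enumerate}[leftmargin=*]
\item The recursion \eqref{eq:alg} has a solution $(q_k^\circ,v_k^\circ)_{k\in\mathbb Z}$ with entries in $[0,H]$ that is a fixed measurable function of $(\dots,x_{k-2},x_{k-1},s_k)$. The law of $(s_0,q_0^\circ,v_0^\circ)$ is the unique stationary distribution of the Markov chain $(s_k,q_k,v_k)$.
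\item Let $\ell=\max\{\tau_{1/4},\lceil2/(\alpha\mumin)\rceil\}$. For all $k\ge0$,
\[
\E\max\big\{\|q_k-q_k^\circ\|^2,\|v_k-v_k^\circ\|^2\big\}\le H^2\Big(1-\frac1{4H}\Big)^{\lfloor k/(2\ell)\rfloor}.
\]
\item Let $Q(s,\cdot)$ have the law of $q_0^\circ(s,\cdot)$ given $s_0=s$. Then $\bar q_n\to\E Q$ almost surely.
\end{enumerate}
\end{thm}

Part 2 implies convergence in the Wasserstein distance $W_2$. For small $\alpha$ its rate has order $(1-\gamma)\alpha\mumin$, the same order as the rate proved for standard Q-learning in \cite{zx24}. By part 3, the asymptotic bias is the difference between $\E Q$ and the target.

\subsection{Bias Characterization}\label{sec:bias}

\begin{thm}\label{thm:bias}
Let $\alpha\in(0,1]$.
\begin{enumerate}[leftmargin=*]
\item Under the evaluation rule for any policy $\pi$, we have $\E Q=q^\pi$ and $\E v_k^\circ=V^\pi$.
\item Under the max rule, $0\le\E Q-q^*\le4\sqrt{\alpha H^3\log|\mA|}$.
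\item Under the max rule and Assumption~\ref{as:gap},
\[
0\le\E Q-q^*\le3H^2|\mA|\exp\Big(-\frac{\Delta^2}{16\alpha H^2}\Big).
\]
\end{enumerate}
\end{thm}

Part 1 is an identity, on-policy or off-policy, however slowly the chain mixes. Part 3 is in the setting of \cite{zx24}, where the bias has order $\alpha$ before extrapolation and is $\widetilde{\mathcal O}(\alpha^2)$ after it. With the cache it is smaller than every power of $\alpha$, so a bias of $\epsilon$ requires only $\alpha$ of order $1/\log(1/\epsilon)$. None of the bounds involves the behavior policy or the number of states.

Exact unbiasedness for control cannot be combined with uniform geometric convergence of the mean, whatever the algorithm.

\begin{prop}\label{prop:lower}
There is a family of MDPs with two states and two actions, indexed by $p\in[1/4,3/4]$, with the following property. Under the uniform behavior policy, every estimator $\hat q_n$ computed from $n\ge1$ transitions satisfies $\sup_p\|\E_p\hat q_n-q^*\|\ge c\gamma^2H/n$, where $c>0$ is universal.
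\end{prop}

The increment rule gives up geometric convergence, through its running sums, and in return has no asymptotic bias at all.

\subsection{Zero Bias in Every MDP}\label{sec:main}

Let $\hat\pi_n$ be any deterministic policy that is greedy for $\bar q_n$.

\begin{thm}\label{thm:main}
Consider the increment rule with any $\alpha\in(0,1]$.
\begin{enumerate}[leftmargin=*]
\item Almost surely, $\bar q_n\to q^*$ and $\hat\pi_n$ is optimal for all large $n$.
\item Let $\delta\in(0,1/4)$, $L=\log(8d/\delta)$ and $n\ge\tau_\delta$. With probability at least $1-4\delta$,
\begin{equation}\label{eq:main}
\max\big\{\|\bar q_n-q^*\|,\|V^*-V^{\hat\pi_n}\|\big\}
\le C\bigg(\sqrt{\frac{(1+b)H^3L}{n\mumin}}+\frac{H^3L+H^2/\alpha}{n\mumin}+\frac{H^2\tau_\delta}{n}\bigg).
\end{equation}
Here $C$ is universal and $b=H$. If $q_0=0$ and $v_0=0$, one may take
\begin{equation}\label{eq:b}
b=H\min\Big\{1,\,4\sqrt{\alpha(H\log|\mA|+L)}\Big\}.
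\end{equation}
\end{enumerate}
\end{thm}

The right side of \eqref{eq:main} has no floor that depends on $\alpha$. It contains no action gap, so it is uniform over MDPs with ties and near ties. The mixing properties of the chain enter only at order $1/n$.

For $\alpha=1/2$, say, the leading term corresponds to $H^4/(\mumin\epsilon^2)$ samples. This is what the last iterate of standard Q-learning achieves with a stepsize tuned to $\epsilon$. For $\alpha=H^{-3}$, equation \eqref{eq:b} gives $b\le6\sqrt L$, and we obtain the following.

\begin{cor}\label{cor:minimax}
Run the increment rule from zero with $\alpha=H^{-3}$. There is a universal $C'$ such that, for every $\epsilon\in(0,H]$ and
\[
n\ge C'\bigg(\frac{H^3L^{3/2}}{\mumin\epsilon^2}+\frac{H^3L+H^5}{\mumin\epsilon}+\frac{H^2\tau_\delta}{\epsilon}\bigg),
\]
we have $\|\bar q_n-q^*\|\le\epsilon$ and $\|V^*-V^{\hat\pi_n}\|\le\epsilon$ with probability at least $1-4\delta$.
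\end{cor}

The first term has the minimax dependence on $H$ and $\epsilon$ \cite{azar13}. It dominates only for small $\epsilon$, and we do not claim that the other two terms are sharp. The same run serves every accuracy, and passing to the greedy policy costs no further factor of $H$.

\subsection{Central Limit Theorem}\label{sec:clt}

Let $P^{\pi^*}$ be the transition matrix of $\pi^*$ on $\mX$, and put
\[
G=(I-\gamma P^{\pi^*})^{-1},\qquad\Sigma_*=G\operatorname{diag}(\sigma^2/\mu)\,G^\top .
\]
Under Assumption~\ref{as:gap}, $\Sigma_*$ is the asymptotic covariance of the model-based plug-in estimator.

\begin{thm}\label{thm:clt}
Consider the increment rule with any $\alpha\in(0,1]$, under Assumption~\ref{as:gap}. There is a matrix $\Sigma_\alpha$ such that $\sqrt n(\bar q_n-q^*)$ converges in distribution to $\mathcal N(0,\Sigma_\alpha)$. For each $w\in\R^{\mX}$, the process $n^{-1/2}\lfloor nt\rfloor\,w^\top(\bar q_{\lfloor nt\rfloor}-q^*)$, $t\in[0,1]$, converges weakly to a Brownian motion with variance $w^\top\Sigma_\alpha w$. Moreover,
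\[
\Big|\sqrt{w^\top\Sigma_\alpha w}-\sqrt{w^\top\Sigma_*w}\Big|\le6\|w\|_1H^2\sqrt{\alpha/\mumin}.
\]
\end{thm}

The central limit theorem of \cite{zx24} is centered at the stationary mean. This one is centered at $q^*$, so confidence intervals need no bias correction. The stepsize affects the limit only through its covariance.

\section{Proof Outline}

\subsection{Proof Outline for Theorem~\ref{thm:bias} on the Stationary Bias}

Suppose the trajectory is now away from $s$. Its latest transition out of $s$ is not a fair sample, because it is conditioned on leading to the present state before a return to $s$. Everything before that latest visit is unaffected by the conditioning. The cache keeps exactly the unaffected part. Let $Y(s)$ be the result of applying the evaluation or max rule to $Q(s,\cdot)$.

\begin{prop}\label{prop:regen}
Fix $s\in\mS$, $k\in\mathbb Z$ and $j\ge1$. Let $T$ be the $j$-th most recent time $t\le k$ with $s_t=s$. Then $q_T^\circ(s,\cdot)$ has the law of $Q(s,\cdot)$ and is independent of $\{x_l\}_{l\ge k}$. In particular, $v_{k+1}^\circ(s)$ has the law of $Y(s)$ and is independent of $\{x_l\}_{l\ge k}$.
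\end{prop}

The statement concerns one state at a time, and says nothing about the joint law of the cache. This is enough to remove the Markovian error in \eqref{eq:decomp}, which gives $\E Q=r+\gamma P\,\E Y$. By H\"older's inequality it is also enough to bound exponential moments, and hence the maximization error.

\begin{prop}\label{prop:mgf}
Let $0<\lambda\le1/(8\alpha H)$ and $\Lambda=\max_s\log\sum_ae^{-\lambda g(s,a)/2}$, so that $0\le\Lambda\le\log|\mA|$. Under the max rule, for all $x\in\mX$,
\[
\log\E e^{\pm\lambda(Q(x)-q^*(x))}\le4\alpha\lambda^2H^2+\gamma H\Lambda .
\]
Under the evaluation rule for $\pi^*$, the same bound holds with $\Lambda$ replaced by $0$.
\end{prop}

The complete proof is in Appendix~\ref{app:bias}.

\subsection{Proof Outline for Theorem~\ref{thm:main} on Zero Bias}

The running sums have no stationary distribution, so a different argument is needed. For each state $s$, define the pair through which the trajectory next enters $s$:
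\[
U_k(s)=x_{t-1},\qquad\text{where }t=\min\{l>k:s_l=s\}.
\]
The value $y_k$ is read once, in an update of the pair $u_k:=U_k(s_k)$, and is then overwritten. Let $\mG_k$ be generated by $\mF_k$ and $\{U_k(s):s\neq s_k\}$. This $\sigma$-field looks into the future: it contains the first-entrance spanning tree of the trajectory after time $k$.

\begin{prop}\label{prop:tree}
The family $\{\mG_k\}$ is a filtration, $u_k$ is $\mG_{k+1}$-measurable, and
\[
\Pp(u_k=x\mid\mG_k)=\hat P(s_k,x)\qquad\text{for all }x\in\mX .
\]
\end{prop}

Write $\varepsilon_k=q_k-q^*$ and $e_k=y_k-V^*(s_k)$. From now on, $\sum_k$ runs over $0\le k<n$. Define
\[
\mE_n(s,a)=\frac1{n\mu(s)}\sum_k\ind{s_k=s}\,\varepsilon_k(s,a),\qquad
W_n(s)=\frac1{n\mu(s)}\sum_k\ind{s_k=s}\,e_k ,
\]
and, for $x=(s,a)$,
\begin{align*}
M_n(x)&=\textstyle\sum_k\ind{x_k=x}\,\xi(x,s_{k+1}),\\
M_n'(x)&=\textstyle\sum_k\ind{s_k=s}\big(\ind{a_k=a}-\tpi(a\mid s)\big)\varepsilon_k(x),\\
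M_n''(x)&=\textstyle\sum_k\big(\ind{u_k=x}-\hat P(s_k,x)\big)e_k,\\
R_n(x)&=\textstyle\sum_{s'\ne s_n}\ind{U_n(s')=x}\,(v_n-V^*)(s').
\end{align*}
The first two are martingales in forward time. The third is a $\{\mG_n\}$-martingale by Proposition~\ref{prop:tree}. The term $R_n$ collects the cached values that have not yet been read.

\begin{prop}\label{prop:exact}
Every solution of \eqref{eq:alg}, under any rule for $y_k$, satisfies $\mE_n=z_n+\gamma PW_n$, where
\[
n\mu(x)z_n(x)=M_n(x)-M_n'(x)+\gamma M_n''(x)+\gamma\big(R_0(x)-R_n(x)\big)-\frac{q_n(x)-q_0(x)}{\alpha}.
\]
\end{prop}

Under the increment rule, the values $y_k$ written at a state $s$ telescope to $\max_aS_n(s,a)$. With $\nu_n(s)=N_n(s)/(n\mu(s))$, it follows that
\begin{equation}\label{eq:tele}
\mE_n(s,a)=\nu_n(s)(\bar q_n-q^*)(s,a),\qquad W_n(s)=\max_a\big\{\mE_n(s,a)-\nu_n(s)g(s,a)\big\},
\end{equation}
and $\hat\pi_n(s)$ attains the maximum. Thus the averaged error solves a Bellman optimality equation exactly, with a perturbation made of martingales and boundary terms. Appendix~\ref{app:main} bounds the perturbation and its effect.

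\section{A Worked Example}\label{sec:example}

The following example can be solved by hand. Take $\mS=\{0,1\}$, one action, $r(s)=s$, $\gamma=1/2$, and all transition probabilities equal to $1/2$. Then $q^*(0)=1/2$, and the three rules coincide.

For the standard recursion in steady state, let $m(s)=\E[q_k(s)\mid s_k=s]$ and $m'(s)=\E[q_k(s)\mid s_k\ne s]$. Stationarity gives
\[
m(s)=s+\tfrac14\big(m(s)+m'(1-s)\big),\qquad m'(s)=(1-\alpha)m(s)+\alpha\big(s+\tfrac12m'(1-s)\big).
\]
Hence $m(0)=4/(8+\alpha)$ and $m'(0)=(4+2\alpha)/(8+\alpha)$. For the cached recursion, put $m'(s)=\E[v_{k+1}(s)\mid s_k\ne s]$ instead. The first equation is unchanged, and the second becomes $m'(s)=\frac12m(s)+\frac12m'(s)$. Thus $m'=m=q^*$. The asymptotic biases at state $0$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
standard recursion, averaged over time & $\alpha/(16+2\alpha)$\\
standard recursion, averaged over visits & $-\alpha/(16+2\alpha)$\\
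RR extrapolation of the time averages for $\alpha$ and $2\alpha$ & $\alpha^2/\big((8+\alpha)(8+2\alpha)\big)$\\
cached recursion & $0$\\
\hline
\end{tabular}
\end{center}
In particular, neither averaging over visits nor the increment rule removes the bias without the cache.

\section{Conclusions}

The asymptotic bias of constant stepsize Q-learning comes from the use of the latest update of the next state and from the maximum of noisy values. A cache that lags by one visit removes the first source exactly, and the increment rule removes the second. The resulting recursion is $\sqrt n$-consistent at every stepsize in every finite discounted MDP.

Both exact identities rely on a tabular representation and a fixed behavior policy. We do not know whether they have analogues under function approximation or adaptive exploration. It is also open whether the minimax order in Corollary~\ref{cor:minimax} holds for stepsizes much larger than $H^{-3}$.

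\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\subsection{Existence of a Stationary Solution}

Under both rules, one step of \eqref{eq:alg} is a continuous and monotone map of $(q,v)$ that keeps all entries in $[0,H]$. Start the recursion from zero at time $-j$. By monotonicity, the resulting tables at a fixed time $k$ are nondecreasing in $j$. They therefore converge as $j\to\infty$. The limit $(q_k^\circ,v_k^\circ)$ solves \eqref{eq:alg} by continuity, and it is a fixed function of $(\dots,x_{k-1},s_k)$. As a function of a stationary ergodic chain, it is stationary and ergodic jointly with the trajectory.

\subsection{Coupling and Uniqueness}

Take two adapted solutions driven by the same trajectory, and put $D_k=\max\{\|q_k-q_k'\|,\|v_k-v_k'\|\}$. Both rules are nonexpansive in the sup norm, so $D_k$ is nonincreasing. Hence after time $k$ any two corresponding targets differ by at most $\gamma D_k$. If $x$ is updated $N$ times in $[k,j)$, then
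\[
|q_j(x)-q_j'(x)|\le\big(\gamma+(1-\gamma)(1-\alpha)^N\big)D_k .
\]

Given the past at time $k$, both $[k,k+\ell)$ and $[k+\ell,k+2\ell)$ are balanced with probability at least $1/2$. Suppose they are. Every pair is updated at least $1/\alpha$ times in the first interval, so $\|q_j-q_j'\|\le(1-\frac1{2H})D_k$ for all $j\ge k+\ell$. Every cache entry is rewritten in the second interval, so $D_{k+2\ell}\le(1-\frac1{2H})D_k$. Therefore
\begin{equation}\label{eq:contract}
\E D_{k+2\ell}^2\le\Big(1-\frac1{4H}\Big)\E D_k^2 .
\end{equation}
Since $D_0\le H$, this proves part 2. Any stationary distribution has state marginal $\mu$, so a chain started from it can be coupled with $(q^\circ,v^\circ)$ in this way. This proves uniqueness. Finally, \eqref{eq:contract} gives $D_k\to0$ almost surely, and part 3 follows from the ergodic theorem. \qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

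\subsection{Step 1: Regeneration}

\begin{proof}[Proof of Proposition~\ref{prop:regen}]
The time $T$ is finite by recurrence. Let $f$ be bounded and measurable, and let $B$ be an event determined by $\{x_l\}_{l\ge k}$. For $t\le k$, the event $\{T=t\}\cap B$ is determined by $\{x_l\}_{l\ge t}$ and is contained in $\{s_t=s\}$. Given $s_t=s$, the sequence $\{x_l\}_{l\ge t}$ is independent of $\mF_t$, and $q_t^\circ(s,\cdot)$ has the law of $Q(s,\cdot)$. Hence
\[
\E\big[f(q_t^\circ(s,\cdot))\,\mathbf 1_{\{T=t\}\cap B}\big]=\E f(Q(s,\cdot))\;\Pp(\{T=t\}\cap B).
\]
Summing over $t$ gives the first claim. For $j=1$, the entry $v_{k+1}^\circ(s)$ is the rule applied to $q_T^\circ(s,\cdot)$, which gives the second.
\end{proof}

\subsection{Step 2: Basic Adjoint Relationship}

Fix $x\in\mX$. The variables $q_0^\circ(x)$ and $q_1^\circ(x)$ have the same law, and they agree unless $x_0=x$. So they also have the same law given $x_0=x$. Given $s_0$, the pair $(a_0,s_1)$ is independent of $q_0^\circ$. Thus, for bounded measurable $f$,
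\begin{equation}\label{eq:bar}
\E f(Q(x))=\sum_{s'}P(s'\mid x)\,\E\Big[f\big((1-\alpha)q_0^\circ(x)+\alpha r(x)+\alpha\gamma v_1^\circ(s')\big)\Bigm|x_0=x,\,s_1=s'\Big].
\end{equation}
Under each conditioning on the right, $q_0^\circ(x)$ has the law of $Q(x)$. By Proposition~\ref{prop:regen}, $v_1^\circ(s')$ has the law of $Y(s')$. Taking $f$ to be the identity on $[0,H]$ gives
\begin{equation}\label{eq:mean}
\E Q=r+\gamma P\,\E Y .
\end{equation}

\subsection{Step 3: Exponential Moments}

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
Fix a sign $\iota\in\{-1,1\}$ and put $\theta=\alpha\lambda\le1/(8H)$. Define
\[
h(x)=\frac1\lambda\log\E e^{\iota\lambda(Q(x)-q^*(x))},\qquad h(s)=\frac1\lambda\log\E e^{\iota\lambda(Y(s)-V^*(s))}.
\]
In \eqref{eq:bar}, the argument of $f$ minus $q^*(x)$ equals
\[
(1-\alpha)(q_0^\circ-q^*)(x)+\alpha\xi(x,s')+\alpha\gamma(v_1^\circ-V^*)(s').
\]
Take $f(y)=e^{\iota\lambda(y-q^*(x))}$ and apply H\"older's inequality with weights $1-\alpha$, $\alpha\gamma$ and $\alpha(1-\gamma)$. After cancelling $e^{(1-\alpha)\lambda h(x)}$, we obtain
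\begin{equation}\label{eq:risk}
e^{\theta h(x)}\le\sum_{s'}P(s'\mid x)\exp\big(\theta[\iota\xi(x,s')+\gamma h(s')]\big).
\end{equation}

Let $c=\max_x\{h(x)+2\theta q^*(x)^2\}$. We claim that
\begin{equation}\label{eq:hs}
h(s)\le c-2\theta V^*(s)^2+\Lambda/\lambda .
\end{equation}
Since $V^*(s)^2-q^*(s,a)^2\le2Hg(s,a)$ and $4\theta H\le1/2$, we have $h(s,a)\le c-2\theta V^*(s)^2+g(s,a)/2$. For the max rule with $\iota=1$, the claim follows from $e^{\lambda h(s)}\le\sum_ae^{\lambda(h(s,a)-g(s,a))}$. For the max rule with $\iota=-1$, and for the evaluation rule with either sign, we have $h(s)\le h(s,\pi^*(s))$. In these cases \eqref{eq:hs} holds with $0$ in place of $\Lambda$.

Let $s'\sim P(\cdot\mid x)$ and $Z=\gamma(\iota V^*(s')-2\theta V^*(s')^2)$. Then
\[
\iota\xi(x,s')-2\theta\gamma V^*(s')^2=(Z-\E Z)-2\theta\gamma P(V^{*2})(x).
\]
The map $y\mapsto\iota y-2\theta y^2$ is $\frac32$-Lipschitz on $[0,H]$. Hence $\theta|Z-\E Z|\le\frac3{16}$ and $\var Z\le\frac94\sigma^2(x)$. Since $e^t\le1+t+\frac23t^2$ for $|t|\le\frac12$, we get $\log\E e^{\theta(Z-\E Z)}\le2\theta^2\sigma^2(x)$. Now \eqref{eq:risk}, \eqref{eq:hs} and \eqref{eq:tv} give
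\[
h(x)\le2\theta\big(\sigma^2-\gamma P(V^{*2})\big)(x)+\gamma c+\frac{\gamma\Lambda}\lambda
\le-2\theta q^*(x)^2+4\theta H+\gamma c+\frac{\gamma\Lambda}\lambda .
\]
Maximizing over $x$ yields $c\le4\theta H^2+\gamma H\Lambda/\lambda$. As $h(x)\le c$, the proof is complete.
\end{proof}

\subsection{Step 4: Bounds on the Bias}

\emph{Part 1.} Under the evaluation rule, $\E Y(s)=\sum_a\pi(a\mid s)\E Q(s,a)$. So \eqref{eq:mean} is the Bellman equation of $\pi$, and $\E Q=q^\pi$. By Proposition~\ref{prop:regen}, $\E v_k^\circ=\E Y=V^\pi$. This also settles parts 2 and 3 when $|\mA|=1$, so assume $|\mA|\ge2$.

\emph{Part 2.} Under the max rule, $\E Y(s)\ge\max_a\E Q(s,a)$. By \eqref{eq:mean}, $\E Q$ dominates its image under the Bellman optimality operator. Iterating this monotone contraction gives $\E Q\ge q^*$. By Jensen's inequality and Proposition~\ref{prop:mgf},
\[
\E Q-q^*\le4\alpha\lambda H^2+H\log|\mA|/\lambda .
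\]
If $16\alpha H\log|\mA|\le1$, then $\lambda=\sqrt{\log|\mA|/(4\alpha H)}$ is admissible and gives the claim. Otherwise the claimed bound exceeds $H$ and is trivial.

\emph{Part 3.} Put $J(s)=\E[Y(s)-Q(s,\pi^*(s))]$. By \eqref{eq:mean}, $\|\E Q-q^*\|\le\gamma\|\E Q-q^*\|+\|J\|$, so $\|\E Q-q^*\|\le H\|J\|$. The variable inside $J(s)$ lies in $[0,H]$. It vanishes unless $(Q-q^*)(s,\pi^*(s))\le-\Delta$, or $(Q-q^*)(s,a)\ge\Delta$ for some $a\ne\pi^*(s)$.

Let $t=\Delta^2/(16\alpha H^2)$ and $\lambda=\Delta/(8\alpha H^2)$. This $\lambda$ is admissible because $\Delta\le H$. We may assume $H|\mA|e^{-t}\le1$, since otherwise the claim is trivial. Then $H\Lambda\le H|\mA|e^{-\lambda\Delta}\le1$. By Proposition~\ref{prop:mgf}, each of the $|\mA|$ events above has probability at most $\exp(4\alpha\lambda^2H^2+1-\lambda\Delta)=e^{1-t}$. Hence $\|J\|\le3H|\mA|e^{-t}$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

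Take $\mS=\{0,1\}$, $\mA=\{1,2\}$ and $r(s,a)=s$. From either state, action $1$ leads to state $1$ with probability $p$, and action $2$ does so with probability $1/2$. Then $V^*(s)=s+\gamma H\max\{p,1/2\}$, and
\[
q^*(0,2)=\gamma/2+\gamma^2H\max\{p,1/2\}.
\]
The stationary and transition probabilities are affine in $p$. So $\E_p\hat q_n(0,2)$ is a polynomial in $p$ of degree at most $n+1$. By Bernstein's theorem \cite{bernstein}, every polynomial of degree at most $j$, $j\ge1$, has uniform distance at least $c'/j$ from $|t|$ on $[-1,1]$, for a universal $c'>0$. The substitution $t=4p-2$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Step 1: The Tree Filtration}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
By definition,
\begin{equation}\label{eq:U}
U_k(s_{k+1})=x_k,\qquad U_k(s)=U_{k+1}(s)\quad\text{for }s\ne s_{k+1}.
\end{equation}
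So the whole map $U_k$ is $\mG_{k+1}$-measurable. This proves the first two claims.

Given $s_k$, the map $U_k$ is independent of $\mF_k$. By stationarity, it remains to show the following: given $s_0=z$, the pair $U_0(z)$ has law $\hat P(z,\cdot)$ and is independent of $\{U_0(s)\}_{s\ne z}$.

Define a Markov kernel $\mathcal K$ on pairs $(z,u)\in\mS\times\mX^{\mS}$ as follows. Draw $x=(z',a)$ from $\hat P(z,\cdot)$, replace $u(z)$ by $x$, and replace $z$ by $z'$. By \eqref{eq:U}, $\mathcal K$ is the conditional law of $(s_k,U_k)$ given $(s_{k+1},U_{k+1})$. Thus the law of $(s_0,U_0)$ is invariant for $\mathcal K$.

The invariant law is unique. Indeed, the first coordinate moves as the reversed state chain, which is irreducible, so every invariant law has first marginal $\mu$. Two invariant laws can therefore be coupled with equal first coordinates and driven by the same draws. The two copies coincide once every entry of $u$ has been replaced, which happens almost surely.

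For $u\in\mX^{\mS}$, let $\phi_u(s)$ be the state component of $u(s)$. Call $z$ a \emph{root} of $u$ if the orbit $s,\phi_u(s),\phi_u^2(s),\dots$ contains $z$ for every $s$. We use two facts.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Whether $z$ is a root of $u$ does not depend on $u(z)$.
\item If $\phi_u$ has exactly one cycle, the roots are the points of that cycle. Otherwise there are no roots. In either case $\phi_u$ permutes the set of roots.
\end{enumerate}
Put
\[
\omega(z,u)=\ind{z\text{ is a root of }u}\prod_{s\in\mS}\hat P(s,u(s)).
\]
This measure is nonzero by irreducibility. A pair $(z,u)$ can move to $(z',u')$ only if $\phi_{u'}(z)=z'$ and $u=u'$ off $z$, and it then does so with probability $\hat P(z,u'(z))$. Summing over $u(z)$ and using (i), we find
\[
(\omega\mathcal K)(z',u')=\#\{z:z\text{ is a root of }u',\ \phi_{u'}(z)=z'\}\prod_{s\in\mS}\hat P(s,u'(s)).
\]
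By (ii), the count is $1$ if $z'$ is a root of $u'$ and $0$ otherwise. Hence $\omega\mathcal K=\omega$, and the law of $(s_0,U_0)$ is proportional to $\omega$. By (i), for fixed $z$ the weight $\omega(z,u)$ is $\hat P(z,u(z))$ times a function of $\{u(s)\}_{s\ne z}$. This is the required independence.
\end{proof}

\subsection{Step 2: An Exact Bellman Equation}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Summing the updates of $x=(s,a)$ gives
\begin{equation}\label{eq:sum}
\frac{q_n(x)-q_0(x)}\alpha=M_n(x)+\gamma\sum_k\ind{x_k=x}(v_{k+1}-V^*)(s_{k+1})-\sum_k\ind{x_k=x}\varepsilon_k(x).
\end{equation}
Since $\mu(x)=\mu(s)\tpi(a\mid s)$, the last sum equals $n\mu(x)\mE_n(x)+M_n'(x)$.

For the middle sum, evaluate $\sum_{s'}\ind{U_k(s')=x}(v_{k+1}-V^*)(s')$ in two ways. First separate the term $s'=s_k$ and use \eqref{eq:alg}. Then separate the term $s'=s_{k+1}$ and use \eqref{eq:U}. This gives
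\[
R_k(x)+\ind{u_k=x}e_k=R_{k+1}(x)+\ind{x_k=x}(v_{k+1}-V^*)(s_{k+1}).
\]
So the middle sum equals $R_0(x)-R_n(x)+M_n''(x)+\sum_k\hat P(s_k,x)e_k$. By the definition of $\hat P$, the last of these terms is $n\mu(x)PW_n(x)$. Substituting into \eqref{eq:sum} proves the claim.
\end{proof}

\subsection{Step 3: Stability of the Equation}

\begin{lem}\label{lem:stab}
Let $\nu\in[\frac12,\infty)^{\mS}$, $0\le\kappa\le1/(8H)$ and $\beta\ge0$. Suppose that
\[
\mE=z+\gamma PW,\qquad W(s)=\max_a\{\mE(s,a)-\nu(s)g(s,a)\},\qquad|z|\le\kappa\sigma^2+\beta ,
\]
and let $\hat\pi$ attain the maxima. With $\epsilon_0=2\kappa H^2+H\beta$, we have $\|W\|\le\|\mE\|\le\epsilon_0$ and $\|V^*-V^{\hat\pi}\|\le8\epsilon_0$.
\end{lem}

\begin{proof}
The inequality $\|W\|\le\|\mE\|$ needs only the formula for $W$, since $\mE(s,\pi^*(s))\le W(s)\le\max_a\mE(s,a)$.

For a deterministic policy $\pi$, let a subscript $\pi$ denote restriction to the pairs $(s,\pi(s))$, and put $G_\pi=(I-\gamma P_\pi)^{-1}$. This matrix is nonnegative with row sums $H$, and $G_\pi g_\pi=V^*-V^\pi$. By \eqref{eq:tv}, $\sigma_\pi^2\le-(I-\gamma P_\pi)V^{*2}+2Hg_\pi+2H$. Hence
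\[
G_\pi|z_\pi|\le\epsilon_0-\kappa V^{*2}+\tfrac14G_\pi g_\pi .
\]
We have $W\ge z_{\pi^*}+\gamma P_{\pi^*}W$ with $g_{\pi^*}=0$, and $W=z_{\hat\pi}-\nu g_{\hat\pi}+\gamma P_{\hat\pi}W$. Therefore
\[
-(\epsilon_0-\kappa V^{*2})\le W\le\epsilon_0-\kappa V^{*2}-\tfrac14(V^*-V^{\hat\pi}).
\]
This gives the bound for $\hat\pi$, and also $|W|\le\epsilon_0-\kappa V^{*2}$. Using \eqref{eq:tv} once more,
\[
|\mE|\le\kappa\sigma^2+\beta+\gamma\epsilon_0-\kappa\gamma P(V^{*2})\le2\kappa H+\beta+\gamma\epsilon_0=\epsilon_0.\qedhere
\]
\end{proof}

\subsection{Step 4: Control of the Perturbation}

\emph{Counts and boundary terms.} With probability at least $1-3\delta$, the intervals $[0,n)$, $[0,\tau_\delta)$ and $[n,n+\tau_\delta)$ are balanced. We work on this event, on which $\frac12\le\nu_n\le\frac32$. For $j\in\{0,n\}$, every state $s'\ne s_j$ is entered during $(j,j+\tau_\delta)$, and different states are entered at different times. So at most $\frac32\tau_\delta\mu(x)$ of them have $U_j(s')=x$. Thus
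\begin{equation}\label{eq:bdry}
|R_0(x)|+|R_n(x)|\le3H\tau_\delta\mu(x).
\end{equation}

\emph{Overestimation.} Put $o_k=\max_a\varepsilon_k(s_k,a)_+$. We claim that, outside a further event of probability $2de^{-L}$,
\begin{equation}\label{eq:over}
\sum_k\ind{s_k=s}\,o_k\le\tfrac32n\mu(s)\,b\qquad\text{for all }s.
\end{equation}
For $b=H$ this follows from the counts. Otherwise the tables start from zero and $b=4H\sqrt{\alpha K}$, where $K=H\log|\mA|+L$ and $16\alpha K<1$.

Let $(q^\circ,v^\circ)$ be the stationary solution for the max rule. By \eqref{eq:between} and induction, $q_k\le q_k^\circ$ and $v_k\le v_k^\circ$ for all $k\ge0$. So $o_k\le o_k^\circ$, where $o_k^\circ$ is defined in the same way from $q_k^\circ$. Let $\bar o$ be the average of $o_k^\circ$ over the $\lfloor\frac32n\mu(s)\rfloor$ most recent visits to $s$ before time $n$, negative times allowed. These include all visits in $[0,n)$ when that interval is balanced.

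By Proposition~\ref{prop:regen}, each term of the average has the law of $\max_a(Q-q^*)(s,a)_+$. The value $\lambda=\sqrt{K/(4\alpha H^2)}$ is admissible in Proposition~\ref{prop:mgf}. By convexity and $1+\gamma H=H$,
\[
\E e^{\lambda\bar o}\le1+\sum_a\E e^{\lambda(Q-q^*)(s,a)}\le2|\mA|^He^K .
\]
Since $\lambda b=2K$, Markov's inequality gives $\Pp(\bar o>b)\le2e^{-L}$. A union bound over $s$ proves \eqref{eq:over}.

\emph{Martingales.} Let $\langle\cdot\rangle$ denote the sum of the conditional variances of the increments. For $M$, $M'$ and $M''$ we condition on $\mF_k\vee\sigma(a_k)$, $\mF_k$ and $\mG_k$, respectively. First,
\[
\langle M(x)\rangle=N_n(x)\sigma^2(x)\le\tfrac32n\mu(x)\sigma^2(x).
\]
For $|t|\le H$ we have $t^2\le H(2t_+-t)$. Also $(e_k)_+\le o_k$ by \eqref{eq:between}. Using \eqref{eq:over} and $\|W_n\|\le\|\mE_n\|$, we obtain
\begin{align*}
\langle M'(x)\rangle&\le\tpi(a\mid s)\,H\sum_k\ind{s_k=s}\big(2o_k-\varepsilon_k(x)\big)\le n\mu(x)H\big(3b+\|\mE_n\|\big),\\
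\langle M''(x)\rangle&\le H\sum_{s'}\hat P(s',x)\sum_k\ind{s_k=s'}(2o_k-e_k)\le n\mu(x)H\big(3b+\|\mE_n\|\big).
\end{align*}

Let $X$ be a martingale with $X_0=0$ and increments bounded by $H$, and let $0<\eta\le1/H$ be deterministic. Since $e^t\le1+t+t^2$ for $|t|\le1$, the processes $\exp(\pm\eta X-\eta^2\langle X\rangle)$ are supermartingales. Hence $|X_n|\le\eta\langle X\rangle+L/\eta$ with probability at least $1-2e^{-L}$. Put $\bar n=n\mumin$. Apply this bound to each $M(x)$ with $\eta_1$, and to each $M'(x)$ and $M''(x)$ with $\eta_2$, where
\[
\eta_1=\min\Big\{\frac1{12H},\sqrt{\frac L{H\bar n}}\Big\},\qquad
\eta_2=\min\Big\{\frac1{4H^2},\sqrt{\frac L{Hb\bar n}}\Big\}.
\]
The total failure probability in this step is at most $3\delta+2de^{-L}+6de^{-L}=4\delta$.

\subsection{Step 5: Conclusion}

On the remaining event, \eqref{eq:bdry} and the martingale bounds give $|z_n|\le\kappa\sigma^2+\beta$, with $\kappa=\frac32\eta_1\le1/(8H)$ and
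\[
\beta=\frac L{\eta_1\bar n}+2\eta_2H\big(3b+\|\mE_n\|\big)+\frac{2L}{\eta_2\bar n}+\frac{3H\tau_\delta}n+\frac H{\alpha\bar n}.
\]
By Proposition~\ref{prop:exact} and \eqref{eq:tele}, Lemma~\ref{lem:stab} applies. The choices of $\eta_1$ and $\eta_2$ give $\epsilon_0\le\frac12\|\mE_n\|+\epsilon_1$, where
\[
\epsilon_1=(4+8\sqrt b)\sqrt{\frac{H^3L}{\bar n}}+\frac{20H^3L}{\bar n}+\frac{3H^2\tau_\delta}n+\frac{H^2}{\alpha\bar n}.
\]
As $\|\mE_n\|\le\epsilon_0$, it follows that $\epsilon_0\le2\epsilon_1$. Therefore $\|\bar q_n-q^*\|\le2\|\mE_n\|\le4\epsilon_1$ and $\|V^*-V^{\hat\pi_n}\|\le16\epsilon_1$. This proves part 2.

For part 1, take $\delta=n^{-2}$, so that $L$ and $\tau_\delta$ are $\mathcal O(\log n)$, and apply the Borel--Cantelli lemma. There are finitely many deterministic policies, so $\hat\pi_n$ is eventually optimal. \qed

\section{Proof of Theorem~\ref{thm:clt}}

\subsection{Reduction to a Stationary Process}

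By Theorem~\ref{thm:main} and Assumption~\ref{as:gap}, almost surely $\pi^*(s)$ is the unique maximizer of $S_k(s,\cdot)$ for all $s$ and all large $k$. From then on $y_k=q_k(s_k,\pi^*(s_k))$, which is the evaluation rule for $\pi^*$. Let $(q^\circ,v^\circ)$ now be the stationary solution for that rule.

For each deterministic $j$, restart the evaluation rule from $(q_j,v_j)$ at time $j$. By \eqref{eq:contract}, its distances to $(q^\circ,v^\circ)$ are summable almost surely. This holds for all $j$ simultaneously, so $\sum_{k\ge0}\|q_k-q_k^\circ\|<\infty$ almost surely. Put
\[
f_k(s,a)=\ind{s_k=s}\,(q_k^\circ-q^*)(s,a)/\mu(s).
\]
By \eqref{eq:tele}, $n\nu_n(s)(\bar q_n-q^*)(s,a)-\sum_kf_k(s,a)$ is almost surely bounded in $n$. Also $\nu_n\to1$ almost surely. It therefore suffices to prove the limit theorems for the partial sums of the bounded, stationary and ergodic sequence $\{f_k\}$.

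\subsection{Limit Distribution and Covariance}

Apply Proposition~\ref{prop:exact} to $(q^\circ,v^\circ)$. Here $W_n(s)=\mE_n(s,\pi^*(s))$, so
\begin{equation}\label{eq:lin}
\sum_kf_k=G\operatorname{diag}(\mu)^{-1}\big(M_n-M_n'+\gamma M_n''\big)+B_n ,
\end{equation}
where $\|B_n\|$ is bounded by a deterministic constant independent of $n$. All three martingales have conditional mean zero given $\mF_0$, because $\mF_0\subseteq\mG_0$. Hence $\E[\sum_kf_k\mid\mF_0]$ is bounded uniformly in $n$.

We use the following result \cite[Theorem 1.1]{pu}. Let $\{X_k\}$ be a real, square-integrable, stationary ergodic sequence adapted to a stationary filtration $\{\mF_k\}$. Suppose that
\[
\sum_{n\ge1}n^{-3/2}\big\|\E[X_1+\dots+X_n\mid\mF_0]\big\|_{L^2}<\infty .
\]
Then $n^{-1}\E(X_1+\dots+X_n)^2$ converges, and the rescaled partial sums converge weakly to a Brownian motion with the limit as its variance.

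This applies to $X_k=w^\top f_k$ for every $w$. By polarization, $\Sigma_\alpha=\lim_nn^{-1}\E[(\sum_kf_k)(\sum_kf_k)^\top]$ exists. The Cram\'er--Wold device gives the vector limit.

The term of \eqref{eq:lin} that contains $M_n$ has covariance exactly $n\Sigma_*$. Letting $\lambda\downarrow0$ in Proposition~\ref{prop:mgf} gives $\E(Q(x)-q^*(x))^2\le8\alpha H^2$ for the evaluation rule. By stationarity and the orthogonality of martingale increments, $\E M_n'(x)^2$ and $\E M_n''(x)^2$ are each at most $8n\mu(x)\alpha H^2$. Since $\|G^\top w\|_1\le H\|w\|_1$, the triangle inequality in $L^2$ yields
\[
\Big|\sqrt{w^\top\Sigma_\alpha w}-\sqrt{w^\top\Sigma_*w}\Big|\le2H\|w\|_1\sqrt{8\alpha H^2/\mumin}\le6\|w\|_1H^2\sqrt{\alpha/\mumin}.
\]
This completes the proof. \qed

\end{document}
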